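# The Noise–Conditioning Limits of Jointly Sparse Blind Deconvolution with Log-Uniform Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Jointly sparse blind deconvolution (JSBD) is benchmarked by varying the signal-to-noise ratio (SNR) and the dynamic range $\kappa$ of a random kernel spectrum. We determine how far the resulting recovery region can extend. We assume a large prime length $N$, fixed sparsity $K\ge2$ and channel count $L\ge2$, a random support, Gaussian coefficients and noise, independent log-uniform kernel magnitudes, and known model parameters. At any fixed SNR, the support is recoverable up to shift with probability tending to one if and only if $\ln\kappa=o(N\ln N)$. Before that limit, ill-conditioning helps. The required SNR falls from order $\sqrt{\ln N/N}$ for a flat spectrum to order $N^{-\beta}\ln N$ when $\ln\kappa=N^\beta$ and $1/2<\beta<1$. In this range we find the exact limiting success probability and show that normalizing the Fourier rows raises the required SNR by a factor $N^{(2\beta-1)/(L-1)+o(1)}$. For $N(\ln\ln N)^2/\ln N\ll\ln\kappa\ll N\ln N$, we obtain a sharp threshold whose leading constant stops improving once $L\ge(K+1)/2$.

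## 1 Introduction

An ill-conditioned kernel hides most frequencies below the noise. At a given total SNR, it also lifts the remaining frequencies far above the noise. A recovery limit must account for both effects. We consider

$$y_\ell=g\circledast x_\ell+w_\ell\in\mathbb C^N,\qquad \ell=1,\dots,L,\tag{1}$$

where $\circledast$ is circular convolution, $g$ is unknown, and the columns of $X=[x_1,\dots,x_L]$ share a support $S$ of size $K$. The goal is to recover $S$ up to circular shift.

The Quotient-Informed Recovery Network (QuIR; Anonymous, 2026) substantially enlarges the empirical recovery region for this problem. Its evaluation uses log-uniform kernel magnitudes with dynamic range up to $10^8$, and it leaves the critical condition number undetermined. Its central statistic and its inverse solver both discard the norm of each Fourier row. This raises two questions: where must every method fail, and how much does discarding the norms cost?

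We study the following version of that benchmark. The length $N\to\infty$ is prime, and $K,L\ge2$ are fixed. The support is uniform, and the active coefficients are independent $\mathcal{CN}(0,1)$. The kernel has independent uniform Fourier phases and magnitudes

$$|\widehat g[k]|^2=e^{-U_k},\qquad U_k\overset{\rm iid}{\sim}\mathrm{Unif}[0,\Lambda],\qquad \Lambda=2\ln\kappa .\tag{2}$$

The noise entries are independent $\mathcal{CN}(0,\sigma^2)$, with

$$\sigma^2=\frac{\mathbb E\big[\sum_\ell\|g\circledast x_\ell\|^2\,\big|\,X\big]}{NL\rho}.$$

The SNR $\rho$ may depend on $N$ and is bounded above. Estimators know $K,\rho,\kappa,\sigma$. This model differs from the QuIR generator in two respects: it does not pin two magnitudes to the endpoints, and it averages over the kernel when setting $\sigma$.

**Contributions.** First, we determine the scale of the critical condition number at fixed SNR. Second, we locate the recovery boundary in three conditioning regimes, obtaining its order in the first, an exact limit law in the second, and a sharp constant in the third. The boundary is not monotone in $\kappa$. Third, we prove matching bounds for estimators that use only normalized Fourier rows when $\sqrt{N/\ln N}\ll\ln\kappa\ll N/\ln N$.

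**Related work.** Noiseless identifiability under joint sparsity is studied by Li et al. (2015a,b). Preconditioned inverse-filter methods have sufficient recovery conditions (Li and Bresler, 2019; Qu et al., 2020; Shi and Chi, 2021), and Wang et al. (2026) extend this approach to JSBD. The guarantees for QuIR are conditional on representation and eigengap quantities. None of these results gives a noise–conditioning limit for arbitrary estimators.

The closest sharp support-recovery result is that of Jin and Rao (2013), who treat fixed $K$ and $L$ through a multiple-access analogy. Their sensing matrix is known and has independent Gaussian entries. Here every row has an unknown gain, and competing Fourier supports can be arithmetically dependent. The factor $L-1$ below is the noncoherent degrees-of-freedom count of Zheng and Tse (2002). Our intermediate regime uses the sparse-mixture detection boundary of Ingster (1997) and Donoho and Jin (2004). Its Hellinger analysis, and the role of the largest amplitude, follow Cai and Wu (2012). We show that this detection boundary also governs exact blind support recovery.

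## 2 Recovery from the Strong Fourier Rows

### 2.1 Row model

Write $n=K-1$ and order the support randomly as $s_0,\dots,s_n$. A common shift is absorbed by the kernel phases, so we take $s_0=0$. Then $s=(s_1,\dots,s_n)$ is uniform on the set $\mathcal S_N$ of tuples of distinct nonzero residues. Two tuples are *equivalent* if their supports are shifts of each other.

Let $Z\in\mathbb C^{K\times L}$ contain the active rows $z_0,\dots,z_n$ of $X/\|X\|_F$. It is uniform on the unit sphere. For $\theta\in\mathbb T^n=(\mathbb R/\mathbb Z)^n$ and $\theta_0=0$, set

$$\xi_Z(\theta)=\sum_{j=0}^n e^{-2\pi i\theta_j}z_j,\qquad \xi_k=\xi_Z(ks/N).$$

These vectors have norm at most $\sqrt K$. Dividing the observed Fourier rows by $\sigma\sqrt N$ gives

$$r_k=\sqrt{\gamma_k}\,\omega_k\xi_k+w_k,\qquad \gamma_k=\Gamma e^{-U_k},\qquad \Gamma=\frac{L\rho\Lambda}{1-e^{-\Lambda}},\tag{3}$$

with $\Gamma=L\rho$ when $\Lambda=0$. Here $\omega_k$ is a uniform phase and, from now on, $w_k\sim\mathcal{CN}(0,I_L)$. Thus $\Gamma$ is the peak row SNR and $\mathbb E\gamma_k=L\rho$. The value of $\sigma$ is independent of $(s,(r_k))$.

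Let $p^\star$ be the largest success probability of any estimator. It is nondecreasing in $\Gamma$, because an estimator can add noise. For a candidate $(t,Z')$, write $\xi'_k=\xi_{Z'}(kt/N)$. We compare directions through the exterior product, which satisfies $\|a\wedge a'\|^2=\|a\|^2\|a'\|^2-|a^Ha'|^2$.

### 2.2 Balanced decoding

When few rows exceed the noise, a wrong candidate may place all of them near degenerate points of $\xi_{Z'}$, where fitting is unusually easy. The following decoder excludes such candidates. Its parameters are a compact set $\mathcal Z$ of unit matrices and a partition of $\mathbb T^n$ into $B^n$ equal cubes. Put $b=\sqrt{2\ln N}$.

1. Select the strong rows $\Omega=\{k:\|r_k\|>2b\}$.
2. Call $t\in\mathcal S_N$ *balanced* if each cube contains at most $2B^{-n}|\Omega|$ of the points $kt/N$, $k\in\Omega$.
3. Return any balanced $t$ for which some $Z'$ in a $\Gamma^{-1}$-net of $\mathcal Z$ satisfies $\|r_k\wedge\xi'_k\|\le2b\sqrt K$ for all $k$.

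## 3 Recovery Analysis

Throughout, $\eta=\sqrt{\ln N/N}$, and $a\ll a'$ means $a/a'\to0$. All statements concern the model of section 1.

**Moderate conditioning.** While individual rows are weak, only their average SNR affects the order of the threshold.

**Proposition 1** (Moderate conditioning)**.** *Suppose $\Lambda\ll\eta^{-1}$. Then $p^\star\to0$ if $\rho\ll\eta$, and $p^\star\to1$ if $\rho\gg\eta$.*

**Severe conditioning.** For larger $\Lambda$, informative rows can be recognized from their powers. Define $M(Z)=\max_\theta\|\xi_Z(\theta)\|^2\in[1,K]$ and

$$\zeta^*(\beta)=\begin{cases}\beta-\tfrac12,&\tfrac12<\beta\le\tfrac34,\\[2pt](1-\sqrt{1-\beta})^2,&\tfrac34<\beta<1.\end{cases}$$

**Proposition 2** (Limiting success probability)**.** *Suppose $\Lambda=N^{\beta+o(1)}$ with $1/2<\beta<1$, and $\Gamma/\ln N\to\lambda\in(0,\infty)$. Then*

$$p^\star\longrightarrow\Pr\{\lambda M(Z)>\zeta^*(\beta)\}.\tag{4}$$

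The transition therefore occurs at $\rho\asymp\ln N/\Lambda$, polynomially below the threshold for a flat spectrum. Propositions 1 and 2 are proved in section B.

**Extreme conditioning.** Eventually only a few rows are informative, and their precision determines how many supports can be distinguished. Set

$$d=\min\{K-1,\,2L-2\},\qquad \ln\Gamma_c=\sqrt{\frac{8(K-1)}{d}\cdot\frac{\ln\kappa\,\ln N}{N}}.\tag{5}$$

**Proposition 3** (Sharp threshold)**.** *Suppose $N(\ln\ln N)^2/\ln N\ll\Lambda\ll N\ln N$. For every fixed $\varepsilon\in(0,1)$,*

$$\Gamma\ge\Gamma_c^{1+\varepsilon}\ \Longrightarrow\ p^\star\to1,\qquad\quad \Gamma\le\Gamma_c^{1-\varepsilon}\ \Longrightarrow\ p^\star\to0 .\tag{6}$$

The number $d$ is the real dimension of the set of row directions. A strong row supplies about $(d/2)\ln\gamma_k$ nats, and the support requires $(K-1)\ln N$. Balanced decoding attains this count. Channels beyond $\lceil(K+1)/2\rceil$ do not change the constant in eq. (5).

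**Proposition 4** (Critical condition number)**.** *Fix $\rho>0$. Then $p^\star\to1$ if and only if $\ln\kappa\ll N\ln N$. If $\ln\kappa\gg N\ln N$, then $p^\star\to0$.*

Two channels already reach this scale for every fixed sparsity. Propositions 3 and 4 are proved in section C.

## 4 Comparison with Quotient-Based Recovery

**Estimators that discard row powers.** Let $p^{\rm quo}$ be the largest success probability of an estimator that observes only $r_k/\|r_k\|$. This class includes every function of the projectors $r_kr_k^H/\|r_k\|^2$, and hence every network applied to QuIR's kernel-invariant statistic. It also includes support readouts from the preconditioned signals of Wang et al. (2026), whose preconditioner divides each Fourier row by a constant multiple of its norm.

**Proposition 5** (Quotient threshold)**.** *Suppose $\Lambda\gg\eta^{-1}$.*

1. *If $(1+\Gamma)^{L-1}\ll(\Lambda\eta)^2$, then $p^{\rm quo}\to0$.*
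2. *If $\Gamma^{L-1}\gg(\Lambda\eta)^2$ and $\Lambda\ll\eta^{-2}$, then $p^{\rm quo}\to1$.*

For $\ln\kappa=N^\beta$ with $1/2<\beta<1$, the two SNR thresholds are therefore

$$\rho^\star=N^{-\beta+o(1)},\qquad \rho^{\rm quo}=N^{-\beta+\frac{2\beta-1}{L-1}+o(1)}.\tag{7}$$

With two channels and fixed SNR, quotient estimators fail once $\ln\kappa\gg N/\ln N$. Unrestricted recovery continues throughout $\ln\kappa\ll N\ln N$.

**Exact autocorrelation does not close the gap.** QuIR predicts the support autocorrelation $a_S$, decodes a candidate, and then selects an orientation and an inverse filter in its Stage III.

**Proposition 6** (Orientation barrier)**.** *Suppose $K\ge3$ and $(1+\Gamma)^{L-1}\ll\Lambda^2/N$. If QuIR's prediction is replaced by the exact $a_S$, its success probability is at most $1/2+o(1)$.*

For example, take $\ln\kappa=N^\beta$ with $1/2<\beta<1$, and $\Gamma=\ln N$. Then $p^\star\to1$ and $p^{\rm quo}\to0$, while for $K\ge3$ the exact-prediction pipeline succeeds at most about half the time. Both propositions are proved in section D.

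## 5 Discussion and Conclusion

In this model, noise amplification does not by itself limit support recovery. Concentrating the spectrum lowers the required SNR until the strong rows become too few to specify a support. Row powers are necessary to obtain the full benefit. This is consistent with the QuIR ablation, in which power features improve recovery under noise.

The results are asymptotic and do not predict the reported percentages at particular lengths. They rely on the random placement of strong frequencies and give no guarantee for every kernel with a given condition number. The attaining estimators use exhaustive searches and known parameters. Propositions 5 and 6 do not bound the trained QuIR network with power-dependent features, although the converses in Propositions 1–4 do. Composite lengths, growing sparsity, and the limiting success probability at $\ln\kappa\asymp N\ln N$ are not resolved here.

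## A Separation and General Recovery Bounds

### A.1 Notation

Call $Z$ *generic* if all its minors are nonzero. This holds almost surely. Call $s$ *generic* if $h\cdot s\not\equiv0\pmod N$ for all integer vectors with $0<\|h\|_\infty\le\ln N$. This holds with probability $1-o(1)$. By Weyl's criterion, the points $ks/N$ then equidistribute in $\mathbb T^n$, uniformly over generic $s$.

Let $p_\xi$ be the law of a row in eq. (3) given $\xi_k=\xi$, so that $p_0=\mathcal{CN}(0,I_L)$. Write $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. Positive constants $c,C$ never depend on $N$ or on the candidate.

### A.2 Separation of inequivalent supports

**Lemma 1.** *Fix generic $Z$. For large $N$, generic $s$, any $t\in\mathcal S_N$ inequivalent to $s$, any unit $Z'$, and $\epsilon\ge1/N$,*

$$N^{-1}\#\{k:\|\xi_k\wedge\xi_k'\|\le\epsilon\}\le C(Z)\,\epsilon^{1/K^2}.$$

*Proof.* The Fourier coefficients of $k\mapsto\xi_k\wedge\xi_k'$ are $c_u=\sum_{s_i+t_j=u}z_i\wedge z'_j$. We first show that they cannot all vanish.

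Suppose they do. Join $j$ and $j'$ when $t_j-t_{j'}\in S-S$. Different components contribute to different coefficients, so we may restrict to a component $I$ containing some $j_0$ with $z'_{j_0}\ne0$. For $j\in I$, write $t_j-t_{j_0}\equiv a_j\cdot s$ with $\|a_j\|_\infty\le n$. Let $e_0=0$ and let $e_1,\dots,e_n$ be the standard basis. Since $s$ is generic, $s_i+t_j\equiv s_{i'}+t_{j'}$ exactly when $e_i+a_j=e_{i'}+a_{j'}$. Hence the vector Laurent polynomials

$$F(x)=\sum_i z_ix^{e_i},\qquad G(x)=\sum_{j\in I}z'_jx^{a_j}\ne0$$

satisfy $F\wedge G=0$. The first two coordinates of $F$ are nonproportional affine polynomials with full support, so they are coprime. It follows that $G=QF$ for a scalar Laurent polynomial $Q$.

If $Q$ is a monomial, then $t$ is equivalent to $s$. Otherwise, let $\Delta=\operatorname{conv}\{e_i\}$. The Newton polytope of $G$ is $\operatorname{Newt}(Q)+\Delta$. It has dimension $n$, and $G$ has at most $n+1$ terms, so it is a simplex with vertex set $\operatorname{supp}G$. Its normal fan refines that of $\Delta$ and has equally many maximal cones. It is therefore a translate of $\mu\Delta$, with $\mu>1$.

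Choose a generic linear functional, and let $D>0$ be the gap between its two largest values on $\{e_i\}$. The corresponding gap on $\operatorname{supp}G$ is $\mu D$. However, the second-highest point of $\operatorname{supp}Q+\{e_i\}$ lies within $D$ of the highest and has at most two representations. Its coefficient in $QF$ is nonzero, because any two of the $z_i$ are independent. This is a contradiction.

Thus $Z'\mapsto(c_u)$ is injective. This linear map depends only on $Z$ and on the partition of the pairs $(i,j)$ by the value of $s_i+t_j$. There are finitely many partitions, so $\max_u\|c_u\|\ge c(Z)$. Some scalar coordinate $\psi(k)$ of the exterior product therefore has at most $K^2$ terms and a coefficient bounded below.

We now use a dilation argument from the study of sparse polynomials (Canetti et al., 2000). Put $R_0=\lceil N^{1/K^2}\rceil-1$. Dirichlet's theorem gives $1\le h\le R_0^{K^2}<N$ such that $hu/N$ is within $1/R_0$ of an integer for every frequency $u$ of $\psi$. Since $N$ is prime, multiplication by $h$ permutes $\mathbb Z_N$. Moreover, $\psi(hk)=\Psi(k/N)$ for a trigonometric polynomial $\Psi$ with the same coefficients and degree at most $N/R_0$.

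Nazarov (1994) proves that a trigonometric polynomial with at most $m$ terms and coefficients $\alpha_j$ satisfies

$$\sum_j|\alpha_j|\le(C/|E|)^{m-1}\sup_E|\Psi|$$

for every $E\subset\mathbb T$ of positive measure, with $C$ absolute. For $\epsilon\le1$, the set $\{|\Psi|\le\epsilon\}$ thus has measure at most $C(Z)\epsilon^{1/K^2}$. By the degree bound, it consists of $O(N/R_0)$ arcs. The fraction of grid points in it is at most its measure plus $O(1/R_0)$, which proves the lemma. ∎

### A.3 A converse bound

We use the change-of-measure argument of Verdú and Han (1994). Reveal any side information independent of $s$, and choose a reference law for the data that depends only on that information. Let $\mathcal L$ be the ratio of the true conditional density, given $s$ and the side information, to the reference density. Each equivalence class contains at most $K!$ tuples. Changing measure on $\{\mathcal L\le u\}$ and summing over $s$ gives

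$$\Pr\{\text{success}\}\le\Pr\{\mathcal L>u\}+uK!/|\mathcal S_N|.\tag{8}$$

In particular, suppose each row, given $(s,Z)$, has $\chi^2$-divergence $o(\eta^2)$ from a fixed law, uniformly. Then $\mathbb E\mathcal L\le(1+o(\eta^2))^N=N^{o(1)}$. Markov's inequality with $u=\sqrt N$ shows that the success probability tends to zero.

### A.4 An achievability bound

**Lemma 2.** *Assume $\Gamma\le N^2$ and fix generic $Z$. Suppose an open set $O\subset\mathbb C^L$ meets $\xi_Z(\mathbb T^n)$ and, for each fixed $\delta>0$,*

$$H^2(p_\xi,p_{\xi'})\gg\eta^2$$

*uniformly over $\xi\in O$ and $\xi'$ of norm at most $\sqrt K$ with $\|\xi\wedge\xi'\|\ge\delta$. Then maximum likelihood over $\mathcal S_N$ and an $N^{-2}$-net of the unit sphere succeeds with conditional probability tending to one. The same holds for the laws of the normalized rows.*

*Proof.* Replacing $Z$ by its nearest net point changes the data law by Kullback–Leibler divergence at most $\Gamma NK N^{-4}=o(1)$. By equidistribution and Lemma 1 with small $\delta$, every inequivalent candidate has at least $cN$ rows to which the hypothesis applies. Its likelihood reaches that of the true net point with probability at most

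$$\prod_k\big(1-\tfrac12H^2(p_{\xi_k},p_{\xi_k'})\big)=N^{-\omega(1)}.$$

There are only $N^{O(1)}$ candidates. ∎

## B Moderate and Severe Conditioning

### B.1 Proof of Proposition 1

Averaging the Gaussian second-moment identity over two independent gains gives

$$\chi^2(p_\xi\|p_0)=\sum_{j\ge1}\frac{(\mathbb E\gamma^j)^2\|\xi\|^{4j}}{(j!)^2}.\tag{9}$$

If $\rho\ll\eta$, then $\Gamma\to0$ and eq. (9) is $O(\rho^2)$. Section A.3 gives the converse.

If $\rho\gg\eta$, add noise so that $\Gamma\le1$ while still $\rho\gg\eta$. Put $D=\xi\xi^H-\xi'\xi'^H$. The means of $r^HDr$ under $p_\xi$ and $p_{\xi'}$ differ by

$$L\rho\|D\|_F^2\ge2L\rho\|\xi\wedge\xi'\|^2,$$

and its second moments are bounded. By Cauchy–Schwarz, this difference is at most $CH(p_\xi,p_{\xi'})$. Lemma 2 applies with $O=\mathbb C^L$. ∎

### B.2 Proof of Proposition 2

**Below the boundary.** Fix $Z$ and $\zeta$ with $\lambda M(Z)<\zeta<\zeta^*(\beta)$. Let $\alpha=\Pr\{\gamma>1\}=N^{-\beta+o(1)}$. By eq. (9) applied conditionally on $\gamma\le1$, replacing those gains by zero costs $O(\Lambda^{-2})=o(1/N)$ in squared Hellinger distance per row.

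For a mean vector $a$ with $\|a\|^2\le\zeta\ln N$, let $\mathcal L_a$ be the density of $\mathcal{CN}(a,I)$ relative to $p_0$. For $1\le\nu\le2$,

$$\mathbb E_0\big(\sqrt{1-\alpha+\alpha\mathcal L_a}-1\big)^2\le\alpha^2+\alpha^\nu\mathbb E_0\mathcal L_a^\nu\le\alpha^2+N^{-\nu\beta+\nu(\nu-1)\zeta+o(1)}.$$

Take $\nu=\min\{2,(1-\sqrt{1-\beta})^{-1}\}$. Then $(\nu\beta-1)/(\nu(\nu-1))=\zeta^*(\beta)$, so the bound is $o(1/N)$. Convexity of $H^2$ and the triangle inequality give $H^2(p_{\xi_k},p_0)=o(1/N)$ uniformly. The data are therefore within total variation $o(1)$ of pure noise.

**Above the boundary.** Fix generic $Z$ and $\zeta^*(\beta)<\zeta<\zeta'<\min\{1,\lambda M(Z)\}$. We verify Lemma 2 with $O=\{\xi:\lambda\|\xi\|^2>\zeta'\}$. Exchanging $\xi$ and $\xi'$ if necessary, assume $\|\xi\|\ge\|\xi'\|$. Set

$$u=\xi/\|\xi\|,\qquad x=\Gamma\|\xi\|^2\ge\zeta\ln N,\qquad \vartheta=\min\{4\zeta,1\},$$

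and consider the event $E=\{|u^Hr|^2\ge\vartheta\ln N\}$. For scalar $w\sim\mathcal{CN}(0,1)$, the function $F(y)=\Pr\{|\sqrt y+w|^2\ge\vartheta\ln N\}$ is increasing. Gaussian tail bounds give, uniformly for $y=O(\ln N)$,

$$F(y)=N^{-(\sqrt\vartheta-\sqrt{y/\ln N})_+^2+o(1)}.$$

The separation of $\xi$ and $\xi'$ implies $\Gamma|u^H\xi'|^2\le xe^{-a}$ for $a=1/\ln N$ and large $N$. The integrals over $U$ then telescope:

$$p_\xi(E)-p_{\xi'}(E)\ge\frac1\Lambda\int_0^a\big[F(xe^{-v})-F(xe^{-\Lambda-v})\big]dv\ge N^{-\beta+o(1)}F(x).$$

Also, $p_\xi(E)\le F(1)+F(x)\ln x/\Lambda$. Since $H^2\ge(p_\xi(E)-p_{\xi'}(E))^2/(4p_\xi(E))$, we obtain

$$H^2\ge N^{\min\{\vartheta-2\beta-2D,\ -\beta-D\}+o(1)},\qquad D=(\sqrt\vartheta-\sqrt\zeta)^2 .$$

If $\zeta\le1/4$, then $\beta<3/4$, $D=\zeta$, and $\zeta>\beta-1/2$. If $\zeta>1/4$, then $\vartheta=1$ and $\beta+D<1$. In either case both exponents exceed $-1$, as required.

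**The boundary has probability zero.** The convex function $M$ is homogeneous of degree two. If $M(Z)=c\|Z\|_F^2$ on a set of positive measure, the two gradients agree almost everywhere on that set. Where it exists, the gradient of $M$ equals that of $\|\xi_Z(\theta)\|^2$ at a maximizing $\theta$, and so has rank one. The gradient $2cZ$ has rank at least two almost everywhere. Thus $M(Z)$ has no atoms, and dominated convergence proves eq. (4). ∎

## C Extreme Conditioning

In sections C.2–C.4, assume

$$\ln\ln N\ll\ln\Gamma\ll\min\{\Lambda,\ln N\},\qquad \ln\Gamma\ge c\ln\Gamma_c .\tag{10}$$

By monotonicity, it suffices to prove Proposition 3 at $\Gamma=\Gamma_c^{1\pm\varepsilon}$, where eq. (10) holds.

Put $J=\{k:\gamma_k\ge1\}$, $m=|J|$, and $A=\sum_{k\in J}\ln\gamma_k$. The mean of $m$ is $N\ln\Gamma/\Lambda$, which tends to infinity and is $o(N)$. On $J$, the values $\ln\gamma_k$ are independent and uniform on $[0,\ln\Gamma]$. Hence, in probability,

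$$m\ln\Gamma=(2+o(1))A,\qquad \frac d2A=(1+o(1))\Big(\frac{\ln\Gamma}{\ln\Gamma_c}\Big)^2n\ln N.\tag{11}$$

### C.1 Rank along every subspace

A competitor may vary independently of $s$ in only some directions. The next lemma shows that each set of directions retains its proportional share of the $d$ observable dimensions. Define the real-linear map

$$D_{Z,\theta}\,v=\xi_Z(\theta)\wedge\partial_v\xi_Z(\theta),\qquad v\in\mathbb R^n .$$

**Lemma 3.** *For generic $Z$ and every subspace $V\subset\mathbb R^n$, the restriction $D_{Z,\theta}|_V$ has rank at least $(d/n)\dim V$ for almost every $\theta$.*

*Proof.* Discarding channels cannot increase the rank, so assume $L\le K$. This leaves $d$ unchanged. With $x_j=e^{-2\pi i\theta_j}$, the map is a constant multiple of $v\mapsto(\sum x_jz_j)\wedge(\sum v_jx_jz_j)$. This formula extends to $\mathbb R^K$ and annihilates constant vectors. We may therefore regard $V$ as a subspace of $\mathbf 1^\perp\subset\mathbb R^K$.

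The real rank equals the complex rank, on $V\otimes\mathbb C$, of

$$v\mapsto\Big(\sum_jx_jz_j\wedge\sum_jv_jx_jz_j,\ \ \sum_jx_j^{-1}\bar z_j\wedge\sum_jv_jx_j^{-1}\bar z_j\Big).\tag{12}$$

Its minors are Laurent polynomials, and a nonzero Laurent polynomial is nonzero almost everywhere on the unit torus. Rescaling all $x_j$ does not change the rank. It thus suffices to find one $x\in(\mathbb C^\times)^K$ with the required rank.

For a permutation $\pi$, take $x_j=\epsilon^{\pi(j)}$ with $\epsilon\downarrow0$. Let $I_1$ and $I_2$ index the $L$ largest and the $L$ smallest entries. A unit kernel vector satisfies $\sum_j(v_j-a)x_jz_j=0$ for some scalar $a$. Expanding in the basis $(z_i)_{i\in I_1}$ gives

$$v_i-a=O(\epsilon)(1+|a|),\qquad i\in I_1.$$

Thus $a$ is bounded, and $v$ is constant on $I_1$ up to $O(\epsilon)$. The second component of eq. (12) gives the same conclusion on $I_2$.

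Let $E_\pi$ consist of the vectors that are constant on each of $I_1$ and $I_2$, and let $\Pi_\pi$ project onto $E_\pi^\perp$. This projector has rank $d$, since the two sets are disjoint if $K\ge2L$, and otherwise overlap and cover all indices. By compactness, the kernel on $V\otimes\mathbb C$ has dimension at most $\dim(V\cap E_\pi)$ for small $\epsilon$. The rank is therefore at least

$$\operatorname{rank}(\Pi_\pi|_V)\ge\operatorname{tr}(\Pi_\pi\Pi_V),$$

where $\Pi_V$ projects onto $V$. The average of $\Pi_\pi$ over $\pi$ commutes with all permutations, annihilates $\mathbf 1$, and has trace $d$. It therefore equals $(d/n)I$ on $\mathbf 1^\perp$. Some $\pi$ gives the claimed rank. ∎

### C.2 Probability of fitting one strong row

Fix $\delta>0$ and a compact set $\mathcal Z$ of generic unit matrices, and suppose $Z\in\mathcal Z$. For $Z'\in\mathcal Z$ and $\dim V=f\ge1$, put $q=\lceil fd/n\rceil$. Let $\varsigma(\theta)$ be the $q$-th largest singular value of $D_{Z',\theta}|_V$.

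By Lemma 3, the volume of $\{\varsigma\le2\tau\}$ decreases to zero with $\tau$. This volume is upper semicontinuous in $(Z',V)$, which ranges over a compact set, so the convergence is uniform. Choose $\tau$ so that this set and $\{\|\xi_{Z'}\|\le2\tau\}$ always have volume at most $\delta$. Both functions are uniformly Lipschitz. Choose the decoder's parameter $B$ so that they vary by less than $\tau$ on each cube.

Let $R=\lceil\Gamma^K\rceil=N^{o(1)}$. A *short relation* of $(s,t)$ is a vector $(h,h')\in\mathbb Z^{2n}$ with entries bounded by $R$ and $h\cdot s+h'\cdot t\equiv0\pmod N$. Let $V_t\subset\mathbb R^n$ be the orthogonal complement of all the vectors $h'$ that occur. For fixed $s$,

$$\#\{t:\dim V_t=f\}\le(2R+1)^{2n^2}N^f=N^{f+o(1)}.\tag{13}$$

Indeed, choose $n-f$ short relations whose second components are independent. A nonzero maximal minor of these components has size at most $n!R^n<N$. They remain independent modulo $N$ and leave at most $N^f$ solutions.

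For $V=V_t$, define

$$\mathcal B(\tau,\epsilon)=\{(\theta,\theta'):\|\xi_Z(\theta)\|\ge\tau,\ \varsigma(\theta')\ge\tau,\ \|\xi_Z(\theta)\wedge\xi_{Z'}(\theta')\|\le\epsilon\}.$$

**Lemma 4.** *If $f\ge1$ and $\epsilon\ge\Gamma^{-1/2}$, the fraction of $k$ with $(ks/N,kt/N)\in\mathcal B(\tau,\epsilon)$ is at most $C_\tau\epsilon^q$.*

*Proof.* We may assume $\epsilon$ is small in terms of $\tau$. Let $\mu$ be Haar probability measure on the closed subgroup of $\mathbb T^{2n}$ annihilated by all short relations. It is invariant under translation by $\{0\}\times V_t$.

Fix $(\theta,\theta')$ with $\|\xi_Z(\theta)\|\ge\tau$. Put $u=\xi_Z(\theta)/\|\xi_Z(\theta)\|$, and define $\Phi(v)=u\wedge\xi_{Z'}(\theta'+v)$ on a ball of radius $c\tau$ in $V_t$. Suppose $(\theta,\theta'+v_0)\in\mathcal B(\tau,\epsilon)$ for some $v_0$ in the ball. Then $\xi_{Z'}(\theta'+v_0)=au+O(\epsilon/\tau)$ with $|a|\le\sqrt K$, and so

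$$D_{Z',\theta'+v_0}|_{V_t}=a\,d\Phi(v_0)+O(\epsilon/\tau).$$

Hence $d\Phi(v_0)$ is bounded below by $\tau/(2\sqrt K)$ on some $q$-dimensional subspace. The second derivatives of $\Phi$ are bounded. For small $c$, it follows that $\|\Phi(v)-\Phi(v')\|\ge\tau\|v-v'\|/(4\sqrt K)$ on every slice of the ball parallel to that subspace. Each slice meets $\{\|\Phi\|\le\epsilon/\tau\}$ in a set of diameter $O_\tau(\epsilon)$. Fubini's theorem, followed by averaging over $\mu$ and using its invariance, gives

$$\mu(\mathcal B(\tau,\epsilon))\le C_\tau\epsilon^q.$$

To pass to the grid, let $\psi=(1-\operatorname{dist}(\cdot,\mathcal B(\tau,\epsilon))/\epsilon)_+$. This function is $\sqrt\Gamma$-Lipschitz and supported in $\mathcal B(\tau/2,C\epsilon)$. Its Fejér mean of degree $R$ in each variable has uniform error

$$O(\sqrt\Gamma\,\ln R/R)=O(\Gamma^{-n/2})=O(\epsilon^q).$$

For a trigonometric polynomial of that degree, the grid average equals the $\mu$-integral, since both sum the coefficients indexed by short relations. The grid average of $\psi$ is therefore $O_\tau(\epsilon^q)$. ∎

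### C.3 Achievability in Proposition 3

We prove $p^\star\to1$ whenever eq. (10) holds and $\Gamma\ge\Gamma_c^{1+\varepsilon}$. Choose $\delta$ with $(1-11\delta)(1+\varepsilon)>1$. Condition on generic $s$ and on $Z\in\mathcal Z$.

**The true support is accepted.** With probability $1-o(1)$, all $\|w_k\|\le b$, and then $\Omega\subset J$. A row in $J\setminus\Omega$ has either $\|\xi_k\|\le1/b$ or $\gamma_k\le9b^4$. Equidistribution and $\ln b\ll\ln\Gamma$ show that $|J\setminus\Omega|=o(m)$ in probability.

Given $m$, the set $J$ is a uniform sample. Each cube therefore receives $(1+o(1))B^{-n}m$ of its points $ks/N$, and $s$ is balanced. The net point nearest $Z$ has residual at most $K/\sqrt\Gamma+b\sqrt K$, so it passes step 3.

**Wrong supports are rejected.** On the same noise event, any accepted $(t,Z')$ satisfies

$$\|\xi_k\wedge\xi'_k\|\le\epsilon_k:=3b\sqrt{K/\gamma_k},\qquad k\in J.$$

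Condition on $m\le N/2$ and on the values of the strong gains, assuming eq. (11). Their positions are sampled uniformly without replacement. The probability that specified positions lie in specified sets is thus at most the product of twice the densities of those sets. The net has size $\Gamma^{O(1)}=N^{o(1)}$.

If $\dim V_t=0$ and $t$ is inequivalent to $s$, Lemma 1 bounds the probability of the displayed inequalities by

$$\prod_{k\in J}C\epsilon_k^{1/K^2}=\exp\big(-(1-o(1))A/(2K^2)\big)\le N^{-c}.$$

By eq. (13), there are only $N^{o(1)}$ such candidates.

Now let $\dim V_t=f\ge1$. Every cube meeting $\{\varsigma<\tau\}$ lies in $\{\varsigma\le2\tau\}$. If $t$ is balanced, at most $2\delta m$ rows of $\Omega$ therefore have $\varsigma(kt/N)<\tau$. Likewise, at most $2\delta m$ have $\|\xi_k\|<\tau$. Acceptance thus requires $(ks/N,kt/N)\in\mathcal B(\tau,\epsilon_k)$ for all but $5\delta m$ rows of $J$.

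Summing over the exceptional set and applying Lemma 4 bounds the probability of this event by

$$(Cb^n)^m\exp\Big(-\frac q2(A-5\delta m\ln\Gamma)\Big)\le\exp\Big(-\frac q2(1-11\delta)A\Big)\le N^{-f(1-11\delta)(1+\varepsilon)}.$$

We used eq. (11), $\ln b\ll\ln\Gamma$, and $q\ge fd/n$. The union bound from eq. (13) tends to zero. Hence $\liminf p^\star\ge\Pr\{Z\in\mathcal Z\}$, which can be made arbitrarily close to one. ∎

### C.4 Converse in Proposition 3

Take $\Gamma=\Gamma_c^{1-\varepsilon}$. Reveal $Z$ and all $\lfloor U_k\rfloor$, and put $\bar\gamma_k=\Gamma e^{-\lfloor U_k\rfloor}\in[\gamma_k,e\gamma_k)$. Equation (11) also holds for $\bar J=\{k:\bar\gamma_k\ge1\}$ and these rounded gains. We construct a product reference law for eq. (8).

Outside $\bar J$, use $p_0$. Each such row has conditional Kullback–Leibler divergence at most $K\bar\gamma_k$. The expected sum is $O(N/\Lambda)=o(\ln N)$. The expected positive part of a log-likelihood ratio is at most the divergence plus one, so these rows contribute at most $o(\ln N)$ in probability.

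If $d=n$, reveal $\widehat g$ as well, which preserves the preceding bound. For $k\in\bar J$, use the uniform mixture of $\mathcal{CN}(\sqrt{\gamma_k}\omega_k\xi_Z(\theta),I)$ over a $\bar\gamma_k^{-1/2}$-net of $\mathbb T^n$ with $O(\bar\gamma_k^{n/2})$ points. One component has mean within $O(1)$ of the true mean. Therefore

$$\ln\mathcal L_k\le\tfrac n2\ln\bar\gamma_k+C(1+\|w_k\|^2).$$

Otherwise $d=2L-2$, and we use $\mathcal{CN}(0,\bar\gamma_kI)$. The conditional density of $\sqrt{\gamma_k}\omega_k$ on $\mathbb C$ is at most $e/(\pi\bar\gamma_k)$. Integrating over this gain bounds the density of $r_k$ by $\pi^{-L}\min\{1,e/(\bar\gamma_k\|\xi_k\|^2)\}$. Hence

$$\ln\mathcal L_k\le(L-1)\ln\bar\gamma_k+\min\{\ln\Gamma,\ln\|\xi_k\|^{-2}\}+C(1+\|w_k\|^2).$$

By equidistribution, only $o(m)$ rows of $\bar J$ have $\|\xi_k\|\le1/\ln\Gamma$, in probability. The middle terms therefore sum to at most $o(m\ln\Gamma)$.

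In both cases, eq. (11) gives $\ln\mathcal L\le((1-\varepsilon)^2+o(1))n\ln N$ with probability tending to one. Equation (8) with $u=N^{(1-\varepsilon)n}$ completes the proof. ∎

### C.5 Proof of Proposition 4

We may argue along subsequences. If $\Lambda\le N^{0.4}$, Proposition 1 applies. If $N^{0.4}\le\Lambda\ll N\ln N$, then $\Gamma\ge cN^{0.4}$. Add noise until $\ln\Gamma=\max\{\sqrt{\ln N},2\ln\Gamma_c\}$, which is $o(\ln N)$. Equation (10) now holds, and section C.3 gives $p^\star\to1$.

Conversely, suppose $\Lambda\ge cN\ln N$. The expected number of rows with $\gamma_k\ge N^{-2}$ is at most $N\ln(N^2\Gamma)/\Lambda$. Since $\Gamma\asymp\Lambda$, this is bounded, and it tends to zero if $\Lambda\gg N\ln N$. By independence, the probability that there are no such rows is bounded away from zero in the first case and tends to one in the second. On that event, the data have Kullback–Leibler divergence at most $K/N$ from pure noise. The conditional success probability is then $o(1)$. ∎

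## D Normalized Fourier Rows

### D.1 Proof of Proposition 5

Let $\bar p_\xi$ be the law of $r/\|r\|$, so that $\bar p_0$ is uniform on the sphere. Fix $x=\gamma\|\xi\|^2$, and let $y$ be the squared cosine of the angle between the complex lines of $r$ and $\xi$. Average the Gaussian likelihood ratio over the phase and over $\|r\|^2\sim\mathrm{Gamma}(L,1)$. The resulting density relative to $\bar p_0$ is

$$\varphi_x(y)=e^{-x}\sum_{j\ge0}\binom{L-1+j}{j}\frac{(xy)^j}{j!}=e^{-x(1-y)}\sum_{j=0}^{L-1}\binom{L-1}{j}\frac{(xy)^j}{j!}.$$

The second equality follows from Vandermonde's identity. The density increases with $y$ and satisfies

$$e^{-x}\le\varphi_x(y)\le e^{-x(1-y)}(1+x)^{L-1}.\tag{14}$$

**Converse.** In $L^2(\bar p_0)$, eq. (14) gives $\|\varphi_x-1\|\le Cx$ for $x\le1$. For $x\ge1$, it gives $\|\varphi_x-1\|^2\le\sup\varphi_x\le(2x)^{L-1}$. By Minkowski's inequality,

$$\chi^2(\bar p_\xi\|\bar p_0)\le\Big(\frac1\Lambda\int_0^{K\Gamma}\|\varphi_x-1\|\frac{dx}x\Big)^2\le\frac{C(1+\Gamma)^{L-1}}{\Lambda^2}.\tag{15}$$

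Section A.3 proves part 1.

**Achievability.** Here $\Gamma\to\infty$ and $\Gamma=O(N)$. Let $\xi,\xi'$ be as in Lemma 2 with $O=\mathbb C^L$. Their norms and their angle are bounded below in terms of $\delta$. Consider the cap $E=\{1-y\le C_0/\Gamma\}$ around the line of $\xi$. Its uniform measure is $v=(C_0/\Gamma)^{L-1}\to0$.

Under $\xi$, every gain gives this cap probability at least $v$, by monotonicity of $\varphi_x$. With probability $1/\Lambda$, the gain is at least $\Gamma/e$. The cap then has probability at least $1/2$, provided $C_0=C_0(\delta)$ is large. Thus $\bar p_\xi(E)\ge v+1/(3\Lambda)$.

The cap stays a fixed angle away from $\xi'$. Equation (14) therefore gives, for large $N$,

$$\bar p_{\xi'}(E)\le v\Big(1+\frac1\Lambda\int_0^\infty\big(e^{-cx}(1+x)^{L-1}-1\big)_+\frac{dx}x\Big)\le v+\frac1{6\Lambda}.$$

Consequently $H^2(\bar p_\xi,\bar p_{\xi'})\ge c\min\{\Gamma^{L-1}/\Lambda^2,1/\Lambda\}\gg\eta^2$. Lemma 2 proves part 2. ∎

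### D.2 Proof of Proposition 6

Let $\bar Y$ be the matrix of normalized Fourier rows, and let $\bar D_\ell$ be the diagonal matrix formed from its $\ell$-th column. For a candidate $T$, let $P_T$ project onto the transforms of signals supported on $T$. QuIR's Stage III matrix and output can be written as

$$M_T=\sum_\ell\bar D_\ell^H(I-P_T)\bar D_\ell,\qquad \widehat X_{\rm full}=\mathcal F^{-1}[\operatorname{diag}(\widehat z_T)\bar Y],$$

where $\widehat z_T$ is a bottom eigenvector of $M_T$. The orientation is chosen from the eigenvalues of these matrices. With exact prediction, the final support is therefore a function of $a_S$, the decoder seed, and $\bar Y$.

By eq. (15) and the hypothesis, the conditional law of $\bar Y$ given $(S,Z)$ is within total variation $o(1)$ of independent uniform rows. After this replacement, the output has the same law under $S$ and $-S$, since $a_S=a_{-S}$. These supports are equally likely. For $K\ge3$ and generic $s$, they are not shifts of each other, because a reflection symmetry would give a nontrivial relation $s_i+s_j\equiv s_{i'}+s_{j'}$. The success probability is thus at most $1/2+o(1)$. ∎
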